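# Eventual Linear Ranking Functions for Unrolled Integer Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A loop that has no linear ranking function may acquire one when its body is unrolled. Over the integers, unrolling can also expose arithmetic facts that are invisible in a single iteration. Trying larger and larger unrollings is, however, only a semi-decision procedure. We give a decision procedure for single-path loops defined by non-strict linear inequalities, with unrestricted initial states. For integer loops of this kind, whose termination is undecidable, we show that it is EXPSPACE-complete to decide whether *some* unrolling has an affine ranking function. The same holds for eventual affine ranking functions, and for multiphase ranking functions of any given depth or of unrestricted depth. For a loop with $n$ variables, unrolling always reduces the required depth to at most $n+1$. When the depth is unrestricted, a doubly exponential unrolling factor is always sufficient and sometimes necessary.

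## 1 Introduction

Termination analyzers spend much of their effort on *single-path linear constraint* (SLC) loops. Written as a constraint logic programming rule, such a loop $C$ is

$$\mathit{loop}(\mathbf x)\leftarrow A\mathbf x+B\mathbf x'+\boldsymbol\gamma\ge \mathbf 0,\ \mathit{loop}(\mathbf x'),$$

where $A,B\in\mathbb Z^{q\times n}$ and $\boldsymbol\gamma\in\mathbb Z^q$. Any state may be initial. Except in Section 3.5, the variables range over $\mathbb Z$. A *path of length $k$* is a sequence $\mathbf x_0,\dots,\mathbf x_k\in\mathbb Z^n$ whose *slacks*

$$\mathbf s_t=A\mathbf x_t+B\mathbf x_{t+1}+\boldsymbol\gamma\qquad(0\le t<k)$$

are nonnegative. The *$k$-th unrolling* $C^k$, for $k\ge1$, is the relation that links the first and last states of such paths. It terminates exactly when $C$ does. We write $L$ for the bit size of $C$.

Bagnara and Mesnard [1] introduced *eventual linear ranking functions*, which start to rank a loop after finitely many iterations. They detected these functions for rational loops and proposed the integer case as future work. The notion has since been generalized to *multiphase* ranking functions [10]. For integer loops, their existence is coNP-complete, with or without a bound on the number of phases [4, 17]. Termination itself has recently been proved undecidable over the integers [17, 18]. It is therefore natural to ask how much more can be decided.

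The algorithms just mentioned use the integrality of one iteration only. Each unrolling brings in new arithmetic information, and there are infinitely many unrollings to try. We show that all of them can be examined at once.

* For every $d\ge1$, it is EXPSPACE-complete to decide whether some $C^k$ has a ranking function with $d$ phases. The case $d=1$ concerns affine ranking functions, and $d=2$ concerns the eventual ones of [1].
* The same holds when the number of phases is unrestricted. If any number works for some unrolling, then $n+1$ phases work for some unrolling.
* With the number of phases unrestricted, if some $k$ works then every $k\ge 2^{2^{\mathrm{poly}(L)}}$ works. A doubly exponential $k$ can be necessary.

The proof identifies the only obstruction: a convex combination of finitely many periodic slack patterns whose mean lies in a computable polytope.

Section 2 recalls the tools we need. Section 3 develops the decision procedure and the lower bounds. Section 4 discusses related work, and Section 5 concludes.

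## 2 Multiphase Ranking Functions

**Definition 2.1.** Let $T$ be a binary relation on $\mathbb Z^n$ or $\mathbb Q^n$. A *ranking function of depth $d\ge1$* for $T$ is a tuple $(f_1,\dots,f_d)$ of rational affine functions with the following property. For every $(\mathbf x,\mathbf x')\in T$ there is a $j$ such that $f_j(\mathbf x)\ge0$, and $f_i(\mathbf x)\ge 1+f_i(\mathbf x')$ for all $i\le j$.

Depth 1 gives the usual affine ranking functions. Depth 2 gives the eventual affine ranking functions of [1]: a function $\rho$ that ranks the loop once an increasing function $f$ has passed a threshold $\kappa$ corresponds to $(\kappa-f,\rho)$. At any depth, $f_1$ decreases on every transition.

### 2.1 Nested Form

A tuple is *nested* [10] if every transition satisfies

$$f_j(\mathbf x)+f_{j+1}(\mathbf x)-f_{j+1}(\mathbf x')-1\ge0\quad(0\le j<d),\qquad f_d(\mathbf x)\ge0,\tag{1}$$

where $f_0=0$. A nested tuple is a ranking function: take the least $j\ge1$ with $f_j(\mathbf x)\ge0$. We use the converse.

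**Theorem 2.2 (Ben-Amram and Genaim [4]).** *An integer or rational SLC loop with a ranking function of depth $d$ has a nested one of depth at most $d$.*

### 2.2 Positive Polynomials

Our Farkas multipliers will be polynomials in an indeterminate $S$. We put $\Delta=S-1$ and write $\mathbb Q_+[S]$ for the polynomials with nonnegative rational coefficients. Pólya's theorem [12] implies that if $g\in\mathbb Q[S]$ is positive on $(0,\infty)$, then $(1+S)^e g\in\mathbb Q_+[S]$ for all large $e$.

**Lemma 2.3.** *If $g_1,\dots,g_r\in\mathbb Q[S]$ are positive on $[1,\infty)$, there is $\pi\in\mathbb Q_+[S]$ with $\pi(1)=1$ such that every $\pi g_i$ lies in $\mathbb Q_+[S]+\Delta\,\mathbb Q_+[S]$.*

*Proof.* By taking products, it suffices to treat one polynomial $g$. Choose $0<\delta<1$ and $c>0$ with $g\ge c$ on $[1-\delta,\infty)$. For large $e$, the polynomial $S^eg-\Delta$ is positive on $(0,\infty)$:

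* on $(0,1-\delta]$ we have $|\lambda^eg(\lambda)|<\delta$;
* on $[1-\delta,1]$ the claim is clear;
* on $[1,\infty)$ we have $\lambda^eg(\lambda)\ge c+ce(\lambda-1)$.

By Pólya's theorem, $\pi=S^e((1+S)/2)^{e'}$ works for large $e'$. ∎

The next lemma is a one-variable form of a theorem of Einsiedler, Mouat and Tuncel [7]. We call a vector *positive* if all its entries are.

**Lemma 2.4.** *Let $F$ be a matrix over $\mathbb Q[S]$. Some $\mathbb Q[S]$-combination of its rows has all entries in $\mathbb Q_+[S]\setminus\{0\}$ if and only if, for every real $\lambda>0$, some real combination of the rows of $F(\lambda)$ is positive.*

*Proof.* Necessity follows by evaluation. For sufficiency, Pólya's theorem reduces the task to finding one combination that is positive on $(0,\infty)$.

By rational approximation, every $\lambda>0$ has a neighborhood on which some combination is positive. The same is true near $0$. To see this, order the field $\mathbb Q(S)$ by the sign at $0^+$. Stiemke's alternative, valid in any ordered field, gives either a positive combination of the rows or a nonzero $\mathbf v\ge\mathbf 0$ with $F\mathbf v=\mathbf 0$. The latter contradicts the hypothesis at small $\lambda$. In the former case we clear denominators with a square. The argument near $\infty$ is identical.

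Local solutions can be glued. Let $\mathbf p$ be positive on $(0,b)$ and $\mathbf p'$ on $(a,c)$, where $0<a<b<c\le\infty$. Pick rationals $a<a'<\mu<b'<b$. Pick $c'\in(b,c)$, or $c'=\infty$ if $c=\infty$. For large $e$, the vector $\mathbf p+(S/\mu)^e\mathbf p'$ is positive on $(0,c')$. Indeed, the first term dominates on $(0,a']$, both terms are positive on $[a',b']$, and the second dominates on $[b',c')$.

Consequently, the supremum of the $b$ such that some combination is positive on $(0,b)$ cannot be finite. One more gluing, with the solution near $\infty$, finishes the proof. ∎

## 3 Ranking Functions after Unrolling

**Example 3.1.** Consider this variant of the running example of [1]:

$$x\ge0,\quad x'\le x+y,\quad y'\le y+3u-4,\quad 2u+u'\le4,\quad 0\le u,u'\le2.$$

It has the transitions $(0,0,1)\to(0,-1,2)$ and $(0,0,2)\to(0,2,0)$. Twice the first displacement plus the second is zero. No affine function decreases on both, so the loop has no ranking function of any depth. Its paths also have unbounded length.

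Over the integers, however, $u=2$ is always followed by $u=0$. Any $t$ consecutive values of $u$ thus sum to at most $t+1$, which gives $y_t\le y_0+3-t$. Hence $y_4\le y_0-1$ and $x_4\le x_0+4y_0+3$. So $x$ is an eventual linear ranking function for $C^4$, with increasing function $-y$ and threshold $1$.

### 3.1 Detection given a Weight Vector

We first remove $k$ from the problem. A *form* is a rational affine function of finitely many of the variables $\mathbf x_0,\mathbf x_1,\dots$ We let $S$ act on forms by increasing all time indices by one, and put

$$G=A+SB,\qquad \sigma_k=1+S+\dots+S^{k-1},\qquad \Delta_k=S^k-1=\sigma_k\Delta .$$

For a row vector $\mathbf p=\sum_t\mathbf p^{(t)}S^t\in\mathbb Q[S]^q$, let $\mathbf p\cdot\mathbf s$ be the form $\sum_t\mathbf p^{(t)}\mathbf s_t$. Its constant term is $\mathbf p(1)\boldsymbol\gamma$, and its linear part vanishes exactly when $\mathbf pG=\mathbf 0$.

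**Definition 3.2.** A *multiplier of depth $d$* is a tuple $p=(\mathbf p_0,\dots,\mathbf p_d)$ of row vectors in $\mathbb Q[S]^q$ such that $\bigl(\sum_j\Delta^j\mathbf p_j\bigr)G=\mathbf 0$. Its *weight* is $\mathbf p_0(1)$. It is *nonnegative* if all its entries lie in $\mathbb Q_+[S]$. We denote by $W_d$ the set of weights of nonnegative multipliers of depth $d$.

A weight $\mathbf w$ is a *witness* if there is a rational $\varepsilon>0$ such that, for all large $k$, every path of length $k$ satisfies

$$\sum_{t<k}\mathbf w\mathbf s_t\ \ge\ k(\mathbf w\boldsymbol\gamma+\varepsilon).\tag{2}$$

Informally, the multiplier says that the loop cannot sustain an average weighted slack above $\mathbf w\boldsymbol\gamma$, while (2) says that it must.

**Example 3.3.** Four slacks of Example 3.1 are $s^1=x$, $s^2=y-\Delta x$, $s^3=3u-4-\Delta y$ and $s^4=2-u$. They satisfy

$$(s^3+3s^4)+\Delta s^2+\Delta^2s^1=2.$$

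This is a nonnegative multiplier of depth 2 with $\mathbf w\boldsymbol\gamma=2$. On an integer path of length $k$, the values of $s^3+3s^4$ sum to at least $3k-3$. The weight is therefore a witness.

**Proposition 3.4.**

1. *If some $C^k$ has a ranking function of depth $d$, then $W_d$ contains a witness.*
2. *Let $p$ be a nonnegative multiplier of depth $d\ge 1$ and weight $\mathbf w$, with entries of degree less than $k$. If (2) holds for some rational $\varepsilon>0$ on all paths of length $k$, then $C^k$ has a ranking function of depth $d$.*

*Hence some unrolling has a ranking function of depth $d$ if and only if $W_d$ contains a witness.*

*Proof.* (1) If the lengths of paths are bounded, $\mathbf 0$ is a witness. Assume they are not.

Consider the integer SLC loop with current state $(\mathbf x_0,\dots,\mathbf x_{k-1})$, next state $(\mathbf x_k,\dots,\mathbf x_{2k-1})$, and constraints $\mathbf s_t\ge\mathbf 0$ for $t<k$. It inherits the ranking function of $C^k$, so Theorem 2.2 gives it a nested one. Let $h_0,h_1,\dots$ be the left-hand sides in (1), padded with zeros up to $h_d$. These forms are nonnegative on paths of length $k'=2k-1$, and telescoping gives

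$$\sum_{j=0}^d\Delta_k^j\,h_j=-1.\tag{3}$$

The polyhedron $\{\mathbf s_t\ge\mathbf 0:t<k'\}$ contains an integer point, and its rational recession directions have integer multiples. So no $h_j$ decreases along a recession direction. By Farkas' Lemma, $h_j=\mathbf r_j\cdot\mathbf s+c_j$ with $\mathbf r_j\in\mathbb Q_+[S]^q$ of degree less than $k'$ and $c_j\in\mathbb Q$.

The linear part of (3) says that $(\sigma_k^j\mathbf r_j)_j$ is a nonnegative multiplier. Its weight is $\mathbf w=\mathbf r_0(1)$. The constant part says that $c_0=-1-\mathbf w\boldsymbol\gamma$. Summing $h_0\ge0$ over all windows of a path of length $T\ge k'$ yields

$$\sum_{t<T}\mathbf w\mathbf s_t\ge(T-k'+1)(\mathbf w\boldsymbol\gamma+1).$$

So $\mathbf w$ is a witness.

(2) We have

$$\sigma_k^d\sum_j\Delta^j\mathbf p_j=\sum_j\Delta_k^j\,\sigma_k^{d-j}\mathbf p_j ,$$

and $\sigma_k^{d-j}\mathbf p_j$ has degree less than $(d-j+1)k$. Rewrite each of its monomials $S^{ak+b}$, where $0\le b<k$ and $a\le d-j$, as $(1+\Delta_k)^aS^b$. The sum becomes $\sum_{j=0}^d\Delta_k^j\mathbf r_j$, with $\mathbf r_j\in\mathbb Q_+[S]^q$ of degree less than $k$. Since $S\sigma_k\equiv\sigma_k$ modulo $\Delta_k$, we get $\mathbf r_0=k^{d-1}\sigma_k\mathbf w$. Put

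$$h_0=\frac{\mathbf r_0\cdot\mathbf s-k^d(\mathbf w\boldsymbol\gamma+\varepsilon)}{k^d\varepsilon},\qquad h_j=\frac{\mathbf r_j\cdot\mathbf s}{k^d\varepsilon}\quad(j\ge1).$$

These forms involve only $\mathbf x_0,\dots,\mathbf x_k$, are nonnegative on paths of length $k$, and satisfy (3). Define $f_0=0$ and $f_j=1+\sum_{i\ge j}\Delta_k^{i-j}h_i$ for $1\le j\le d$. Then

$$f_j-\Delta_kf_{j+1}-1=h_j\quad(0\le j<d),\qquad f_d=1+h_d.$$

By induction on $j$, each $f_j$ depends on $\mathbf x_0$ only. Indeed, if $t>0$ were the largest time index in $f_{j+1}$, then $\mathbf x_{t+k}$ would occur in $\Delta_kf_{j+1}=f_j-1-h_j$, which is impossible. Thus $(f_1,\dots,f_d)$ is nested for $C^k$. ∎

### 3.2 The Space of Weights

The definition of $W_d$ puts no bound on degrees. We show that the depth can be bounded and that $W_d$ is, up to its boundary, a computable polyhedral cone.

**Lemma 3.5.** *If some $W_d$ contains a witness, then so does $W_{n+1}$.*

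*Proof.* Let the witness $\mathbf w$ be the weight of a nonnegative multiplier $p$, and put $\mathbf P=\sum_j\Delta^j\mathbf p_j$. Every nonzero entry of $\mathbf P$ is positive on $(1,\infty)$.

Order $\mathbb Q(S)$ by the sign at $1^+$. Consider the cone of vectors $\mathbf v\ge\mathbf 0$ with $\mathbf vG=\mathbf 0$ and support contained in that of $\mathbf P$. It is generated by its extreme rays, which are minimal linear dependencies among rows of $G$. By Cramer's rule, each ray has a generator whose nonzero entries are signed minors of $G$. These have degree at most $n$. The sum $\mathbf c$ of the generators has the same support as $\mathbf P$, and its nonzero entries are positive just to the right of $1$.

For rational $\eta>0$, put $\mathbf P'=\eta\mathbf c+(1+K\Delta S^n)\mathbf P$. If $K$ is large, the entries of $\mathbf P'$ on that support are positive on $(1,\infty)$. Just to the right of $1$ they are at least those of $\eta\mathbf c$. Hence they have the form $\Delta^{m_i}g_i$, with $m_i\le n$ and $g_i$ positive on $[1,\infty)$.

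Lemma 2.3 now expresses $\pi\mathbf P'$ through a nonnegative multiplier of depth $n+1$. Its weight is $\mathbf w+\eta\,\mathbf c(1)\ge\mathbf w$. Since slacks are nonnegative, this is a witness for small $\eta$. ∎

From now on, fix $1\le d\le n+1$. Nonnegative multipliers of depth $d$ are closed under addition. So one of them, $p^*$, has the largest support $J\subseteq\{0,\dots,d\}\times\{1,\dots,q\}$. Let $\mathbf w^*$ be its weight, and define

$$I=\{i:(0,i)\in J\},\qquad Z=\{\mathbf p_0(1): p\text{ is a multiplier supported in }J,\ p(1)\ge0\}.$$

Vectors of $Z$ are nonnegative and vanish outside $I$, and $\mathbf w^*\in Z$ is positive on $I$.

**Lemma 3.6.** *We have $W_d\subseteq Z$, and $\mathbf z+\eta\mathbf w^*\in W_d$ for all $\mathbf z\in Z$ and all rational $\eta>0$. One can compute in exponential time the set $I$ and integer generators of the cone $Z$, each of bit size polynomial in $L$.*

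*Proof.* The inclusion is clear. Let $\mathbf z\in Z$ come from $p$, and consider the multiplier

$$S^e(p+\eta p^*)+K\Delta^2(1+S^{e'})\,p^*.$$

Take $e\ge\deg p^*$, and take $e'$ at least the degree of the first summand. On $J$, the first summand is positive in a neighborhood of $1$. On the rest of $(0,\infty)$, its entrywise quotient by $\Delta^2(1+S^{e'})p^*$ is bounded. So for large $K$ all entries on $J$ are positive on $(0,\infty)$. Multiplying by a power of $(1+S)/2$ gives a nonnegative multiplier of weight $\mathbf z+\eta\mathbf w^*$.

For each candidate set $J'$, the multipliers supported in $J'$ form the kernel of a polynomial matrix. A basis is obtained from a Smith normal form over $\mathbb Q[S]$, which is computable with its transformation matrices in polynomial time [16]. By Lemma 2.4, the existence of a nonnegative multiplier with support exactly $J'$ is a $\forall\exists$ sentence over the reals of polynomial size. Such sentences are decidable in exponential time [14]. This determines $J$.

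Evaluating the basis for $J$ at $1$ presents $Z$ as a projection of a polyhedral cone with a description of polynomial size. The claim about generators follows [15, Chapter 10]. ∎

On finite paths, the constraints outside $I$ can always be satisfied without affecting the others.

**Lemma 3.7.** *For every $k$ there are $\mathbf d_0,\dots,\mathbf d_k\in\mathbb Z^n$ such that, for all $t<k$, the vector $A\mathbf d_t+B\mathbf d_{t+1}$ is zero on $I$ and at least $1$ outside $I$.*

*Proof.* A rational solution can be scaled to an integer one. If there is none, Farkas' Lemma gives $\mathbf r\in\mathbb Q[S]^q$ with $\mathbf rG=\mathbf 0$ whose entries outside $I$ lie in $\mathbb Q_+[S]$ and are not all zero.

Let $\mathbf P^*=\sum_j\Delta^j\mathbf p^*_j$. For $i\in I$ we have $P^*_i\ge w_i^*>0$ on $[1,\infty)$. Thus, for large $e$ and $K$, the entries of $\mathbf r+KS^e\mathbf P^*$ on $I$ are positive on $[1,\infty)$. Take $\pi$ from Lemma 2.3 for these entries.

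We write $\pi(\mathbf r+KS^e\mathbf P^*)$ as $\sum_{j\le d}\Delta^j\mathbf p_j$ with $p$ nonnegative. On $I$, use Lemma 2.3 and $d\ge1$. Outside $I$, put $p_{0,i}=\pi r_i$, and $p_{j,i}=\pi KS^ep^*_{j,i}$ for $j\ge1$. The support of $p$ contains $(0,i)$ for some $i\notin I$, contrary to the maximality of $J$. ∎

If $I$ is empty, Lemma 3.7 yields paths of every length and $W_d=\{\mathbf 0\}$, so there is no witness. We now assume that $I$ is nonempty.

### 3.3 Fully Automated Detection

In this subsection, $A$, $B$, $G$, $\boldsymbol\gamma$, slacks and weights are restricted to the rows in $I$. A *path* still means a path of the whole loop. We write $\|\cdot\|$ for the sum of absolute values.

We describe the possible slack sequences by an infinite graph. Using [16] and clearing denominators, compute matrices $U,V$ over $\mathbb Z[S]$, invertible over $\mathbb Q[S]$, such that $UGV$ is diagonal. Write its nonzero entries, which come first, as $c_1\delta_1,\dots,c_r\delta_r$, with $c_i\in\mathbb Z$ and $\delta_i\in\mathbb Z[S]$ primitive. Let $N=\prod_i|c_i|$. Let $H=\sum_{l=0}^mH_lS^l$ consist of the rows of $U$ after the $r$-th, so that $HG=0$. Both $m$ and $\log N$ are polynomial in $L$.

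**Definition 3.8.** The nodes of the *slack graph* $\Gamma$ are the tuples $(\mathbf s_0,\dots,\mathbf s_m;\boldsymbol\xi)$ with $\mathbf s_l\in\mathbb N^I$, $\boldsymbol\xi\in(\mathbb Z/N)^n$ and $\sum_lH_l(\mathbf s_l-\boldsymbol\gamma)=\mathbf 0$. Such a node has *label* $\mathbf s_0$ and *norm* $\sum_l\|\mathbf s_l\|$. It has an edge to the node $(\mathbf s_1,\dots,\mathbf s_{m+1};\boldsymbol\xi')$ if

$$A\boldsymbol\xi+B\boldsymbol\xi'+\boldsymbol\gamma\equiv\mathbf s_0\pmod N.$$

The *mean* of a cycle is the average of its labels. A *mixture* is a finite convex combination of cycle means.

Every cycle splits into simple cycles, so simple cycles suffice to generate all mixtures. The number of nodes of norm at most $R$ is at most

$$\nu(R)=N^n(R+1)^{(m+1)q}.$$

**Lemma 3.9.** *A path of length $k>m$ induces a walk in $\Gamma$ with $k-m$ nodes, labeled by its first $k-m$ slacks. Conversely, for every infinite walk and every $k$, the first $k$ labels are the slacks of a path.*

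*Proof.* The first claim follows from $HG=0$ by reducing states modulo $N$.

For the converse, let $S$ act on sequences by shifting. Let $\mathbf s$ be the sequence of labels, and lift the residues $\boldsymbol\xi_t$ to an integer sequence $\tilde{\mathbf x}$. Then $\mathbf u=(\mathbf s-\boldsymbol\gamma-G\tilde{\mathbf x})/N$ is an integer sequence with $H\mathbf u=\mathbf 0$.

Let $T=k+\deg U^{-1}$. For $i\le r$, the equations

$$(\delta_i\zeta_i)_t=\frac N{c_i}\,(U\mathbf u)_{i,t}\qquad(t<T)$$

have an integer solution $\zeta_i$. Indeed, $\delta_i$ is nonzero modulo every prime, so its $T$ shifts are linearly independent modulo every prime. The maximal minors of the system are therefore coprime, and its matrix is surjective over $\mathbb Z$.

Put $\zeta_i=0$ for $i>r$. Then $U(GV\boldsymbol\zeta-N\mathbf u)$ vanishes at times $t<T$, so $GV\boldsymbol\zeta=N\mathbf u$ at times $t<k$. The integer sequence $\tilde{\mathbf x}+V\boldsymbol\zeta$ thus has the required slacks on $I$. Adding a large multiple of the sequence from Lemma 3.7 satisfies the other constraints. ∎

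Let $\mathbf z_1,\mathbf z_2,\dots$ be the generators of $Z$ from Lemma 3.6. By adding to the list a sum of at most $q$ of them, we may assume that every entry of $\mathbf z_1$ is at least $1$. Define

$$\varphi(\mathbf v)=\max_l\ \mathbf z_l(\mathbf v-\boldsymbol\gamma),\qquad \Lambda=1+\max_l|\mathbf z_l\boldsymbol\gamma| .$$

The obstruction we seek is a mixture in the polytope $\{\mathbf v\ge\mathbf 0:\varphi(\mathbf v)\le0\}$. Since $\Gamma$ is infinite, mixtures might conceivably approach this polytope without reaching it. The next lemma excludes this and also bounds the search.

**Lemma 3.10.** *There are a computable rational $\varepsilon\in(0,1]$ and a computable integer $\Theta$, with $1/\varepsilon,\Theta\le2^{2^{\mathrm{poly}(L)}}$, having the following property. If some mixture has $\varphi\le\varepsilon$, then some mixture of at most $q+1$ cycles, with lengths and node norms at most $\Theta$, has $\varphi\le0$.*

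*Proof.* Choose an integer $E$, polynomial in $L$, such that $4\Lambda^2\le2^E$ and the following two statements hold for all $\beta\ge1$.

**(a)** If a simple cycle has mean $\mathbf v$ with $\|\mathbf v\|\le2^\beta$, then its length $\ell$ is at most $2^{E\beta}$, and $\mathbf v$ has bit size at most $E\beta$.

Such a bound exists because the average node norm is $(m+1)\|\mathbf v\|$. At least half of the nodes have at most twice this norm, and the nodes are distinct. Thus $\ell\le2\nu(2(m+1)\|\mathbf v\|)$. Moreover, $\ell\mathbf v$ is integral.

**(b)** The minimum of $\varphi$ on the convex hull of at most $q+1$ vectors of bit size at most $\beta$ is either nonpositive or at least $2^{-E\beta}$.

This minimum is the optimum of a linear program in at most $q+2$ variables. The size of its vertices is bounded independently of the number of constraints [15, Theorem 10.2].

Put $\beta_j=(2E^2)^j$, $\varepsilon=2^{-E\beta_{q+1}}/4$ and $\Theta=(m+1)2^{(E+1)\beta_{q+1}}$.

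Let $\mathbf v$ be a mixture with $\varphi(\mathbf v)\le\varepsilon$. By Carathéodory's theorem, $\mathbf v=\sum_{i=1}^a\theta_i\mathbf v_i$ is a convex combination of $a\le q+1$ means of simple cycles. Number them by increasing norm. Since $\|\mathbf v\|\le\mathbf z_1\mathbf v\le\Lambda$, we have $\|\mathbf v_1\|\le\Lambda$. By (a), $\mathbf v_1$ has size at most $\beta_1$.

Suppose that $\mathbf v_1,\dots,\mathbf v_j$ have size at most $\beta_j$. If $\varphi\le0$ somewhere on their convex hull, we are done by (a). Otherwise, (b) gives $\varphi\ge2^{-E\beta_j}\ge4\varepsilon$ on that hull, and so $j<a$. Let $\tau=\sum_{i>j}\theta_i$. We claim that

$$\tau\ge2^{-E\beta_j}/(4\Lambda).$$

This is clear if $\tau>1/2$. If $\tau\le1/2$, the point $\mathbf v'=\sum_{i\le j}\theta_i\mathbf v_i/(1-\tau)$ lies in the hull and satisfies $\mathbf v'\le\mathbf v/(1-\tau)$. As the $\mathbf z_l$ are nonnegative,

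$$2^{-E\beta_j}\le\varphi(\mathbf v')\le\frac{\Lambda\tau+\varepsilon}{1-\tau}\le2\Lambda\tau+\tfrac12\,2^{-E\beta_j},$$

which proves the claim.

Now $\tau\|\mathbf v_{j+1}\|\le\|\mathbf v\|\le\Lambda$ gives $\|\mathbf v_{j+1}\|\le2^{2E\beta_j}$. By (a), $\mathbf v_{j+1}$ has size at most $\beta_{j+1}$. The induction must therefore stop successfully, at $j=a$ at the latest. ∎

**Proposition 3.11.** *The set $W_d$ contains a witness if and only if no mixture has $\varphi\le0$. In that case, it contains one that satisfies (2) for all $k\ge k_0$, where $k_0\le2^{2^{\mathrm{poly}(L)}}$.*

*Proof.* ($\Rightarrow$) Suppose that a mixture has $\varphi\le0$, and let $\mathbf w\in W_d\subseteq Z$. One of the cycles in the mixture has a mean $\mathbf v$ with $\mathbf w\mathbf v\le\mathbf w\boldsymbol\gamma$. Repeat this cycle and apply Lemma 3.9. We obtain arbitrarily long paths with $\sum_{t<k}\mathbf w\mathbf s_t\le k\,\mathbf w\boldsymbol\gamma$. So $\mathbf w$ is not a witness.

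($\Leftarrow$) By Lemma 3.10, every mixture has $\varphi>\varepsilon$. The vectors $(\mathbf z_l(\mathbf v-\boldsymbol\gamma))_l$, with $\mathbf v$ a mixture, form a convex set disjoint from the open convex set of vectors with all entries below $\varepsilon$. Separation gives a convex combination $\mathbf z$ of the $\mathbf z_l$ such that $\mathbf z(\mathbf v-\boldsymbol\gamma)\ge\varepsilon$ for every mixture $\mathbf v$. If there is no mixture, take $\mathbf z=\mathbf z_1$.

Round the coefficients of $\mathbf z$ slightly upward to rationals. Then add $\frac{\varepsilon}{4\Lambda}\mathbf z_1$ and a small positive rational multiple of $\mathbf w^*$. By Lemma 3.6, the result $\mathbf w$ lies in $W_d$. It satisfies $\mathbf w\ge\mathbf z$ and $|\mathbf w\boldsymbol\gamma-\mathbf z\boldsymbol\gamma|\le\varepsilon/2$. Consequently,

$$w_i\ge\frac{\varepsilon}{4\Lambda}\ \ (i\in I),\qquad|\mathbf w\boldsymbol\gamma|+\frac\varepsilon2\le\Lambda,\qquad\mathbf w\mathbf v\ge\mathbf w\boldsymbol\gamma+\frac\varepsilon2\ \text{ for every cycle mean }\mathbf v.$$

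Put $R=32(m+1)\Lambda^3/\varepsilon^2$ and $k_0=\lceil8\Lambda(m+\nu(R))/\varepsilon\rceil$. Suppose that a path of length $k\ge k_0$ has $\sum_{t<k}\mathbf w\mathbf s_t<k(\mathbf w\boldsymbol\gamma+\varepsilon/4)$. The node norms of its walk then sum to at most $4(m+1)\Lambda^2k/\varepsilon$. So at most $\varepsilon k/(8\Lambda)$ of them exceed $R$.

Delete cycles from the walk until the remaining nodes are distinct. If $b$ nodes remain, then

$$m+b\le m+\nu(R)+\frac{\varepsilon k}{8\Lambda}\le\frac{\varepsilon k}{4\Lambda}.$$

Counting only the labels on deleted cycles, we obtain

$$\sum_{t<k}\mathbf w\mathbf s_t\ge(k-m-b)\Bigl(\mathbf w\boldsymbol\gamma+\frac\varepsilon2\Bigr)\ge k\Bigl(\mathbf w\boldsymbol\gamma+\frac\varepsilon4\Bigr),$$

a contradiction. Hence (2) holds with $\varepsilon/4$ for all $k\ge k_0$. ∎

These results give the following procedure.

> **Algorithm 1.** Existence of a ranking function after unrolling
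>
> **Require:** an integer SLC loop $C$ and $d\in\{1,2,\dots,\infty\}$.
>
> **Ensure:** returns **true** if and only if some $C^k$ has a ranking function of depth at most $d$.
>
> 1. $d\gets\min(d,n+1)$.
> 2. Compute $I$ and the generators of $Z$. If $I=\emptyset$, return **false**.
> 3. Compute $H$, $N$, $\varphi$ and $\Theta$.
> 4. If at most $q+1$ cycles of $\Gamma$, with lengths and node norms at most $\Theta$, have a mixture with $\varphi\le0$, return **false**.
> 5. Otherwise, return **true**.

**Theorem 3.12.** *Algorithm 1 is correct and runs in exponential space. Moreover, if some unrolling of an integer SLC loop $C$ has a ranking function of any depth, then:*

1. *some unrolling has one of depth $n+1$;*
2. *every $C^k$ with $k\ge2^{2^{\mathrm{poly}(L)}}$ has one of some depth.*

*Proof.* Correctness follows from Propositions 3.4 and 3.11 and Lemmas 3.5 and 3.10. In step 4 we guess each cycle node by node, storing only its first and current nodes, its length and the sum of its labels. We then solve a linear program. This takes nondeterministic exponential space, and Savitch's theorem removes the nondeterminism.

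Claim 1 follows from Lemma 3.5 and Proposition 3.4. For claim 2, take the witness of Proposition 3.11 with $d=n+1$, and a nonnegative multiplier $p$ of that weight. Substitute $S=1+\Delta$ in $\sum_j\Delta^j\mathbf p_j$. This gives a nonnegative multiplier with the same weight, possibly greater depth, and constant entries. Proposition 3.4(2) applies to it for every $k\ge k_0$. ∎

When the answer is **true**, a ranking function can be found by enumerating $k$ and candidate tuples. Each candidate is checked in Presburger arithmetic.

### 3.4 Lower Bounds

The proof of Lemma 3.10 allows cycles to occur with doubly exponentially small frequencies. We show that this really happens.

A *vector addition system with states* (VASS) has finitely many control states, a vector $\mathbf c$ of nonnegative counters, and transitions $\tau$ that add vectors $\boldsymbol\delta_\tau$ with entries in $\{-1,0,1\}$. It is EXPSPACE-hard to decide whether a target control state is reachable from a different, initial one with zero counters [11]. If the target is reachable, it is reachable by a run of doubly exponential length [13].

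Given a VASS, add a loop *wait* at the initial state and a transition *ret* from the target to the initial state, both with zero effect. At the target, add a decrementing loop for each counter. Reachability of the target is unchanged.

For a parameter $M$, we build an integer SLC loop from three kinds of blocks. All variables are nonnegative. Constraints on a single state are imposed on both the current and the next state.

*The VASS block.* Variables $\chi_\tau$ with $\sum_\tau\chi_\tau=1$ select a transition. For each control state, the sum of the $\chi_\tau$ entering it equals the sum of the $\chi'_\tau$ leaving it. With a further variable $u$, we require

$$\mathbf c'=\mathbf c+\sum_\tau\chi_\tau\boldsymbol\delta_\tau,\qquad u'\le u-1+2\chi_{\mathit{wait}}-2\|\mathbf c\|.$$

*The sawtooth blocks.* For $1\le j\le M$, we require

$$a_j+b_j\le1,\qquad y_j'=y_j+a_j-b_j,\qquad e_j\ge a_j-a_j'.$$

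Thus $y_j$ rises when $a_j=1$ and falls when $b_j=1$, and $e_j\ge 1$ when an ascent ends.

*The budgets.* Abbreviate $a_{M+1}=\chi_{\mathit{ret}}$ and $y_{M+1}=u+\|\mathbf c\|$. We require

$$\begin{aligned}
D_0'&\le D_0+4a_1-1,\\
D_j'&\le D_j+a_{j+1}-e_j\qquad(1\le j\le M),\\
D_{M+1}'&\le D_{M+1}+M+1-(y_1+\dots+y_{M+1}).
\end{aligned}$$

**Lemma 3.13.** *If the target is unreachable, some unrolling of this loop has a ranking function of depth 1.*

*Proof.* Let a bar denote the sum over the steps of a path of length $k$, and let $R\ge1$ be an integer.

A maximal ascent of length $\ell$ contributes at least $\ell(\ell-1)/2$ to $\bar y_j$, and there are at most $\bar e_j+1$ such ascents. Since $\ell\le2R+1+\ell(\ell-1)/(2R)$, we get

$$\bar a_j\le(2R+1)(\bar e_j+1)+\bar y_j/R\qquad(j\le M).$$

On a closed path of the VASS block, $u$ cannot decrease at every step. So every closed path takes *wait* with zero counters. As the target is unreachable, no closed path takes *ret*. Along any path, the states of this block that select *ret* are therefore distinct. Only finitely many of them have $y_{M+1}\le R$, so

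$$\bar a_{M+1}\le O(1)+\bar y_{M+1}/R,$$

where the constant does not depend on the path or on $k$.

Put $\Omega=8(M+1)$, $K_0=1$ and $K_j=K_{j-1}(2\Omega K_{j-1}+1)$. Taking $R=\Omega K_{j-1}$ in the $j$-th inequality gives

$$K_{j-1}\bar a_j\le K_j\bar e_j+\bar y_j/\Omega+O(1)\quad(j\le M),\qquad K_M\bar a_{M+1}\le\bar y_{M+1}/\Omega+O(1).$$

The function $\rho=D_0/4+\sum_{j=1}^MK_jD_j+D_{M+1}/\Omega$ is nonnegative. Its change along the path is at most

$$\bar a_1-\frac k4+\sum_{j=1}^MK_j(\bar a_{j+1}-\bar e_j)+\frac k8-\frac1\Omega\sum_{j=1}^{M+1}\bar y_j\ \le\ O(1)-\frac k8 .$$

So $\rho$ ranks $C^k$ for large $k$. ∎

**Lemma 3.14.** *For a suitable $M$, polynomial in the size of the VASS, the following holds. If the target is reachable, no unrolling has a ranking function of any depth.*

*Proof.* For each $k$, we construct a finitely supported distribution on paths of length $k$ whose expected first and last states coincide. Then no affine $f_1$ can decrease on all of $C^k$.

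Let $R_j=2^{2^{j-1}}$. With probability $1/R_j$, block $j$ repeatedly climbs from $0$ to $R_j$ and back, starting at a uniformly random phase and using the least allowed $e_j$. Otherwise, it stays at zero. At every time,

$$\mathbb E\,a_j=\frac1{2R_j},\qquad\mathbb E\,e_j=\frac1{2R_j^2},\qquad\mathbb E\,y_j=\frac12 .$$

The VASS block has the following closed path. It waits until $u$ is large enough, follows a shortest run to the target, empties the counters, and takes *ret* while resetting $u$ to zero. By [13], its length $\ell$ and its values of $y_{M+1}$ are at most $R_M$ for a polynomial $M$. With probability $\ell/(2R_M^2)$, the block repeats this closed path from a uniformly random phase. Otherwise, it waits with $u=0$ and $\mathbf c=\mathbf 0$. Then

$$\mathbb E\,a_{M+1}=\frac1{2R_M^2},\qquad \mathbb E\,y_{M+1}\le\frac12.$$

Start all budgets at sufficiently large values, and update $D_0,\dots,D_M$ with equality. Their expected changes are zero, since $R_1=2$ and $R_{j+1}=R_j^2$. The allowed change of $D_{M+1}$ has nonnegative expectation. Subtracting a suitable bounded random natural number makes it zero. All expectations are now constant in time. ∎

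**Theorem 3.15.** *For integer SLC loops and each $d\in\{1,2,\dots,\infty\}$, it is EXPSPACE-complete to decide whether some unrolling has a ranking function of depth at most $d$.*

*Furthermore, for every $M\ge1$ there is an integer SLC loop with $O(M)$ variables and constraints, and coefficients of magnitude $O(M)$, with the following properties. Some unrolling has a ranking function of depth 1, but no $C^k$ with $k\le2^{2^{M-1}}$ has one of any depth.*

*Proof.* The first claim follows from Theorem 3.12, Lemmas 3.13 and 3.14, and closure of EXPSPACE under complement.

For the second, omit the VASS block and put $a_{M+1}=y_{M+1}=0$. The proof of Lemma 3.13 still applies. Given $k\le R_M$, use the distribution of Lemma 3.14 with block $M$ changed as follows:

* with probability $1/(2R_M)$, it climbs from $0$, with $a_M=1$ in all $k+1$ states;
* with the same probability, it descends from $k$, with $b_M=1$ in all states;
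* otherwise, it stays at zero.

We can take $e_M=0$ throughout. At every time, $\mathbb E\,a_M=1/(2R_M)$ and $\mathbb E\,y_M=k/(2R_M)\le1/2$. The budgets can again be kept constant in expectation. ∎

### 3.5 Rational Loops

Over the rationals, the slack graph is not needed.

**Corollary 3.16.** *Given a rational SLC loop and $d\ge1$, one can decide in exponential time whether some unrolling has a ranking function of depth $d$. If some unrolling has a ranking function, then the loop itself has one, possibly of greater depth, and some unrolling has one of depth $n+1$.*

*Proof.* Replace "witness" by the condition $\mathbf w\boldsymbol\gamma<0$. In the proof of Proposition 3.4(1), Farkas' Lemma now gives $c_0\ge0$, and hence $\mathbf w\boldsymbol\gamma\le-1$. If there are no rational paths of some length, its infeasibility form gives such a weight directly. Conversely, $\mathbf w\boldsymbol\gamma<0$ implies (2) on all rational paths, with $\varepsilon=-\mathbf w\boldsymbol\gamma$, and the proof of Proposition 3.4(2) is unchanged.

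The perturbation in Lemma 3.5 preserves the condition. By Lemma 3.6, some weight in $W_d$ satisfies it exactly when some generator of $Z$ does. Finally, the substitution $S=1+\Delta$ from the proof of Theorem 3.12 lets us take $k=1$. ∎

Thus unrolling a rational loop can only save phases. For an integer loop it can create a proof where none existed, as in Example 3.1.

## 4 Related Work

Eventual linear ranking functions are due to Bagnara and Mesnard [1], and the multiphase and nested templates to Leike and Heizmann [10]. Ben-Amram and Genaim settled the integer problems for depth 1 [3] and for a given depth [4]. Their methods handle any one unrolling, but they do not say when to stop increasing $k$. The problem without a depth bound was studied in [2]. Genaim [8] solved it for affine loops and showed that the depth can be exponential in the bit size with only two variables. Lemma 3.5 shows that unrolling removes this dependence of the depth on the coefficients. See [5] for a survey.

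The closest work is that of Zhao, Zhao and Gan [17]. For integer SLC loops, they prove that the existence of a multiphase ranking function is coNP-complete, using polynomial certificates. They also prove that uniform boundedness of path lengths is PSPACE-complete. These are two extreme ways for some $C^k$ to have a ranking function: $k=1$, and $C^k$ empty. Example 3.1 satisfies neither. It also has the rational fixed point $(0,0,4/3)$, so the decision procedures for termination over $\mathbb Q$ and $\mathbb R$ [9, 17] cannot prove that it terminates over $\mathbb Z$.

The existence of an integer cycle is undecidable [17, Theorem 6]. This is consistent with our result. We ask for a mixture in a closed, bounded polytope, and Lemma 3.10 shows that very large cycles are dispensable in such a mixture.

Several ingredients come from earlier work. Repairing constraints by homogeneous paths, encoding control by selector variables, and forcing visits to a configuration by a budget all appear in [17], where they are credited to Wang and Tan. Lemma 2.4 goes back to [7]. Convex combinations of cycle effects were used by Brázdil et al. [6] to characterize linear termination time for VASS, where the underlying graph is finite. The sawtooth blocks imitate the familiar repeated-squaring examples of semidefinite programming.

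## 5 Conclusion and Future Work

For integer SLC loops, we have shown that it is EXPSPACE-complete to decide whether unrolling ever produces an affine, eventual affine or multiphase ranking function. A negative answer always comes with a finite explanation, made of at most $q+1$ periodic slack patterns.

The criterion is sufficient for termination but, being decidable, cannot be necessary. A simple instance is the loop $3x'=x+1$ discussed in [17]. It terminates over $\mathbb Z$ and has paths of every length. The symmetry $x\mapsto1-x$ gives every unrolling two opposite displacements, so no unrolling has a ranking function.

Two questions remain. Our doubly exponential upper bound on $k$ concerns unrestricted depth. For a prescribed depth we obtain a computable bound only, and an explicit one would follow from quantitative versions of Lemmas 2.4 and 3.6. The procedure also has not been implemented. A practical version could generate cycles of the slack graph on demand, guided by candidate weights.
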